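# Learning in Social Quilts: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the learning procedure of Li and Tan, agents exchange beliefs while knowing only their neighbors and the links among them. Suppose that no signal rules out a state and that every agent can receive an informative signal. Li and Tan show that beliefs are correct in every period, for all realized signals, exactly when the network is a social quilt. We give a short, self-contained proof, including their bound on the time to consensus. One identity, valid in every network, counts the copies of a signal when it first arrives, and it drives both directions of the theorem. The argument also determines which agents in an arbitrary connected network can be given information without causing a mistake.

JEL: D83, D85

Keywords: locally Bayesian learning, social quilts, block graphs, double counting.

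## 1 Introduction

A person who hears the same story from two friends has to decide whether she holds one piece of evidence or two. If she was present when both of them learned it, the answer is easy. If they learned it from someone she has never met, she may well count it twice. Whether a community escapes this error depends on who is present at which conversations.

Li and Tan (2016, 2020) make this dependence exact. Their agents keep estimates of the state, estimates of their neighbors' estimates, and so on, and they treat any surprise in a neighbor's report as fresh evidence. The main theorem concerns *social quilts*, networks in which any two agents on a common circle are linked. Assume that no signal rules out a state. In a social quilt, every agent always holds the Bayesian posterior given the signals that have had time to reach her. In any other network, one suitably placed informative signal causes a mistake.[1]

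This paper gives a shorter proof of that theorem. Follow one signal from its source, and call a neighbor who is one step closer to the source a *parent*. Until the signal reaches an agent, she has nothing to subtract from the reports she hears. On its arrival, she therefore takes one copy from each parent, provided nobody has erred so far. A period later, she takes one more from each equally distant neighbor who does not share her parent. So she can be right only if she has one parent and shares that parent with all such neighbors. Conversely, when these two conditions hold for everyone, the same calculation gives every estimate of every order in closed form. The conditions hold for all sources exactly in social quilts.

The proof in Li and Tan (2016) first develops a theory of higher-order estimates. It shows that they do not depend on the order of the agents (their Lemmas 1 and 6), that they agree under a local symmetry condition (Lemma 2), and that inferred signals obey a recursion of their own (Lemma 3). It then characterizes social quilts by two forbidden patterns (Lemma 5) and proves necessity separately for each pattern. We need no counterpart of the first four lemmas, and one equation replaces the case analysis for necessity. What we keep, and prove again, is that signals can be studied one at a time (their Lemma 4) and an elementary argument about shortest paths from the proof of their Proposition 2.

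Several other ingredients are also known. Passing to log odds is standard, and as we recall it is how the journal version presents the rule. Counting copies of a signal and sorting agents by distance from its source both appear in Section 4.3 of Li and Tan (2016). Dasaratha and He (2019) use log-linearity to count signals in sequential learning. Dividing out the information that two neighbors share is the idea behind the channel filter for tree networks (Grime and Durrant-Whyte 1994). Li and Tan (2021) study social quilts when agents have a limited depth of reasoning.

In graph theory, social quilts are the connected block graphs, whose metric characterizations are classical (see Howorka 1979). Our two conditions are uniqueness of shortest paths from the source and the triangle condition at the source (see Chalopin et al. 2020). We claim no novelty for the graph theory. Our contribution is the direct passage between these conditions and the learning procedure.

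Section 2 describes the model and Section 3 records two properties of it. Section 4 contains the theorem, Section 5 admits signals that rule out states, and Section 6 closes. The Appendix gives complete proofs, none of which relies on a cited result.

[1] The theorem consists of Proposition 2 and Corollary 2 in Li and Tan (2016). All result numbers and detailed comparisons refer to that version. We have not made a line-by-line comparison with the journal articles, and we know of no proof by other authors.

## 2 Model

The model is that of Li and Tan (2016). A finite set of agents $g$ is joined by undirected links into a connected network. Agent $i$'s neighbors form the set $\mathrm N_i$, and $g_i=\mathrm N_i\cup\{i\}$. The distance between $i$ and $l$ is $d(i,l)$, and the largest distance is $D$. A *circle* is a cycle of three or more distinct agents. The network is a *social quilt* if any two agents on a common circle are linked.

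The states $s_1,\dots,s_N$ have a uniform prior. In each period $t=0,1,\dots$, agent $i$ privately observes a signal $x_t^i$ from a finite set, and signals are independent given the state. Write $\lambda_t^i(n)=\Pr(x_t^i\mid s_n)$ for the likelihood of the realized signal. A signal is *uninformative* if its likelihood does not depend on $n$. Each agent has such a signal, and all signals from some period $T\ge1$ onward are uninformative. Until Section 5, all likelihoods are positive, as they are in Li and Tan's theorem.

### 2.1 The learning procedure

A *chain* $\sigma=i_1\dots i_m$ is a sequence of $m\ge1$ distinct, pairwise linked agents. Let $g_\sigma=g_{i_1}\cap\dots\cap g_{i_m}$. This is the set of agents whose reports all members of $\sigma$ see, and it includes the members themselves. For $h\in g_\sigma$, let $\sigma h$ be the chain obtained by appending $h$, with the convention that $\sigma h=\sigma$ if $h$ is already a member.

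Each chain carries a distribution $\mathbf p_t^\sigma$ over the states. For one agent, $\mathbf p_t^i$ is her own estimate, which she reports to her neighbors. Next, $\mathbf p_t^{ij}$ is her estimate of $j$'s estimate, and so on. All estimates are uniform at $t=0$. Own estimates are updated by

$$
p_{t+1}^i(n)\ \propto\ \lambda_t^i(n)\,p_t^i(n)\prod_{h\in \mathrm N_i}\frac{p_t^h(n)}{p_t^{ih}(n)}. \tag{1}
$$

For a longer chain $\sigma$ with last member $k$,

$$
p_{t+1}^\sigma(n)\ \propto\ p_t^k(n)\prod_{h\in g_\sigma\setminus\{k\}}\frac{p_t^h(n)}{p_t^{\sigma h}(n)}. \tag{2}
$$

Each ratio compares a report with what was expected of it.

Information moves one link per period. The posterior given the signals that have had time to reach agent $i$ is therefore

$$
q_{t+1}^i(n)\ \propto\ \prod_{l\in g}\ \prod_{0\le\tau\le t-d(i,l)}\lambda_\tau^l(n). \tag{3}
$$

Learning outcomes are *strongly Bayesian* if $\mathbf p_t^i=\mathbf q_t^i$ for every agent $i$ and every $t\ge1$.

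### 2.2 Remarks on the model

**Notation.** Rules (1) and (2) are equations (5)–(7) of Li and Tan (2016), with the inferred signals substituted in and the normalizing constants omitted. The convention $\sigma h=\sigma$ is their rule for a repeated last agent.

**Timing.** Li and Tan start in period 1, with $\mathbf p_1^i$ the posterior given $x_0^i$ and all higher-order estimates uniform. These are exactly the values that (1) and (2) produce from our uniform start.

## 3 Main properties

The two properties in this section hold in every network. Fix an agent $l$, called the *source*. Define integers $c_r^\sigma=c_r^\sigma(l)$ by $c_0^l=1$, $c_0^\sigma=0$ for every other chain, and

$$
c_{r+1}^\sigma=c_r^\sigma+\sum_{h\in g_\sigma}\left(c_r^h-c_r^{\sigma h}\right). \tag{4}
$$

The first property says that $c_r^\sigma$ is the number of copies of the source's signal in the estimate of $\sigma$, $r$ periods after she first reports it.

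**LEMMA 1.** *For every chain $\sigma$ and every $t\ge0$,*

$$
p_{t+1}^\sigma(n)\ \propto\ \prod_{l\in g}\prod_{\tau=0}^{t}\lambda_\tau^l(n)^{\,c_{t-\tau}^\sigma(l)}. \tag{5}
$$

Call $\delta(i)=d(i,l)$ the *depth* of agent $i$, and let $\delta(\sigma)$ be the largest depth of a member of $\sigma$. The second property describes the arrival of the signal.

**LEMMA 2.** *If $\delta(\sigma)>r$, then $c_r^\sigma=0$ and*

$$
c_{r+1}^\sigma=\sum_{h\in g_\sigma}c_r^h. \tag{6}
$$

As long as one member of a chain is beyond the signal's reach, the chain expects no report to contain the signal. It therefore adds up all the copies it sees. The right side of (6) involves only own estimates, which is why we never have to compare higher-order estimates with one another.

## 4 Bayesian learning outcomes

### 4.1 Learning from one source

Keep the source $l$ fixed. A *parent* of agent $i$ is a neighbor of depth $\delta(i)-1$. Every agent other than $l$ has at least one.

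**DEFINITION 1.** *The source $l$ is a root if*

*(R1) every other agent has exactly one parent, and*

*(R2) linked agents of equal depth have the same parent.*

Write $\mathbf 1\{\cdot\}$ for the indicator of a condition.

**PROPOSITION 1.** *For any source $l$, the following are equivalent.*

*(a) Agent $l$ is a root.*

*(b) $c_r^\sigma=\mathbf 1\{\delta(\sigma)\le r\}$ for every chain $\sigma$ and every $r\ge0$.*

*(c) $c_r^i=\mathbf 1\{\delta(i)\le r\}$ for every agent $i$ and every $0\le r\le D+1$.*

Part (b) is the closed form. An estimate contains one copy of a root's signal once the signal has reached every member of the chain, and none before. The next example shows what each condition in Definition 1 prevents.

**EXAMPLE 1.** Take four agents $l,a,b,i$ with all links present except $li$. Agent $i$ has two parents, and (6) gives $c_2^i=c_1^a+c_1^b=2$. In the same network $a$ is a root, so her signals are learned correctly.

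Now take a circle $l,a,i,j,b$ with no other links. Condition (R1) holds, but $i$ and $j$ have different parents. Each first counts the signal correctly: $c_2^i=c_2^j=1$. However, $c_2^{ij}=0$, so $j$'s report surprises $i$, and $c_3^i=2$. $\diamond$

### 4.2 Learning in social quilts

It remains to let the source vary.

**LEMMA 3.** *The network is a social quilt if and only if every agent is a root.*

**THEOREM (Li and Tan).** *Suppose that all likelihoods are positive.*

*(1) In a social quilt, learning outcomes are strongly Bayesian for every sequence of realized signals. From period $T+D$ onward, all estimates of all orders equal the posterior given all signals.*

*(2) Any other network has an agent $l$ with the following property. If $x_0^l$ is the only informative signal, then $\mathbf p_t^i\ne\mathbf q_t^i$ for some agent $i$ and some $t\le D+2$.*

In particular, when every agent can receive an informative signal, outcomes are strongly Bayesian for all realized signals if and only if the network is a social quilt. The deadline $D+2$ is a by-product of the proof, and the five-agent circle in Example 1 attains it.

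The proof also tells us where information can safely enter a network that is not a social quilt.

**COROLLARY 1.** *Suppose that all likelihoods are positive, and let $A$ be the set of agents who can receive informative signals. Learning outcomes are strongly Bayesian for every sequence of realized signals if and only if every agent in $A$ is a root.*

An agent linked to everyone is a root. Corollary 1 thus extends the observation in Section 4.4 of Li and Tan (2016) that information sent through such an agent is learned correctly.

## 5 Extension: signals that rule out states

Now allow likelihoods to be zero. Following Li and Tan (2016, footnote 16), read a ratio with a zero denominator as zero. Signals are *partitional* if every informative signal has likelihood 0 or 1 in each state.

**PROPOSITION 2.** *Suppose that the network is a social quilt, or that signals are partitional. Then, for every sequence of signals that has positive probability, learning outcomes are strongly Bayesian. From period $T+D$ onward, every agent reports the posterior given all signals.*

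An agent discards a state exactly when a signal excluding it reaches her. Until then, she treats that state as she would if all likelihoods were positive. The partitional case with $T=1$ is Proposition 1 of Li and Tan (2016).

## 6 Conclusion

With positive likelihoods, whether a signal is always counted correctly is decided in two periods for each agent: the one in which it reaches her, and the next. The first period requires a unique parent, and the second requires a shared one. Imposing both for every source gives the social quilts.

Like the original theorem, our necessity result concerns correctness in every period. Li and Tan (2016) also ask whether, outside social quilts, some sequence of signals must leave the eventual beliefs wrong. That is a separate question, and we do not address it.

## A Appendix: Proofs

### A.1 The theorem

**Proof of Lemma 1:** Fix $n$, and let $y_t^\sigma=\log\big(p_t^\sigma(n)/p_t^\sigma(1)\big)$. Let $z_t^i=\log\big(\lambda_t^i(n)/\lambda_t^i(1)\big)$, and let $z_t^\sigma=0$ for longer chains. Since $\sigma k=\sigma$ for the last member $k$ of $\sigma$, rules (1) and (2) both read

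$$
y_{t+1}^\sigma=y_t^\sigma+\sum_{h\in g_\sigma}\left(y_t^h-y_t^{\sigma h}\right)+z_t^\sigma,\qquad y_0^\sigma=0.
$$

This is the linear recursion (4) with inputs $z$. Hence $y_{t+1}^\sigma=\sum_{l}\sum_{\tau\le t}c_{t-\tau}^\sigma(l)\,z_\tau^l$, which is (5). ∎

**Proof of Lemma 2:** The first assertion holds at $r=0$. Suppose it holds at $r$ for all chains, and let $\delta(\sigma)>r$. Since $\delta(\sigma h)\ge\delta(\sigma)$, the terms $c_r^\sigma$ and $c_r^{\sigma h}$ in (4) vanish, which gives (6). If $\delta(\sigma)>r+1$, then every $h\in g_\sigma$ has depth greater than $r$, so (6) gives $c_{r+1}^\sigma=0$. ∎

**Proof of Proposition 1:** *(a) implies (b).* The formula holds at $r=0$. Assume it at $r$, and take a chain $\sigma$. If $\delta(\sigma)\le r$, then $c_r^{\sigma h}=c_r^h$ for all $h\in g_\sigma$, so $c_{r+1}^\sigma=1$ by (4). If $\delta(\sigma)>r+1$, then $c_{r+1}^\sigma=0$ by Lemma 2.

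If $\delta(\sigma)=r+1$, pick a member $i$ of that depth and let $u$ be her parent. By (6), $c_{r+1}^\sigma$ counts the agents in $g_\sigma$ of depth at most $r$. Since $g_\sigma\subseteq g_i$, the only candidate is $u$. Every other member of $\sigma$ is a neighbor of $i$ of depth $r$ or $r+1$, so he either is $u$, by (R1), or is linked to $u$, by (R2). Thus $u\in g_\sigma$ and $c_{r+1}^\sigma=1$.

*(b) implies (c).* Take chains with one member.

*(c) implies (a).* Let $i$ have depth $r+1$, so that $r+2\le D+1$. By (6) and (c), for each $j\in g_i$, the count $c_{r+1}^{ij}$ is the number of parents of $i$ in $g_j$. Taking $j=i$ shows that $i$ has exactly $c_{r+1}^i=1$ parent, which is (R1). Call this parent $u$. Now (c) and (4) give

$$
0=c_{r+2}^i-c_{r+1}^i=\sum_{j\in g_i}\Big(\mathbf 1\{\delta(j)\le r+1\}-\mathbf 1\{u\in g_j\}\Big).
$$

No term is negative, because $u\in g_j$ implies $\delta(j)\le r+1$. So every term is zero. In particular, each neighbor of $i$ of depth $r+1$ has $u$ as a parent, which is (R2). ∎

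**Proof of Lemma 3:** Suppose that $l$ is not a root. A failure of (R1) or (R2) gives a path $a,i,b$ or $a,i,j,b$ whose ends are distinct and have some depth $r$, and whose interior has depth $r+1$. Step from $a$ and $b$ to parents simultaneously until the two routes first meet, at an agent $w$ of depth less than $r$. This closes a circle through $w$ and $i$. Their depths differ by at least two, so they are not linked, and the network is not a social quilt.

Conversely, take a circle through a root $l$, and let $r\ge1$ be the largest depth on it. From an agent of depth $r$, walk along the circle in each direction up to the first agent of smaller depth. By (R2), all the agents of depth $r$ passed on the way have the same parent. By (R1), both walks end at that parent, who is therefore the only agent on the circle of depth less than $r$. So the parent is $l$, and $r=1$. Thus a root is linked to every other agent on any circle through her. If all agents are roots, the network is a social quilt. ∎

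**Proof of the Theorem:** (1) By Lemma 3, every agent is a root. By Proposition 1(b), the exponent in (5) is 1 if $\tau\le t-\max_{i\in\sigma}d(i,l)$, and 0 otherwise. For $\sigma=i$, this gives (3). If $t+1\ge T+D$, the exponent is 1 for every chain, every source and every $\tau\le T-1$, so each estimate is the posterior given all signals.

(2) By Lemma 3, some agent $l$ is not a root. By Proposition 1, $c_r^i(l)\ne\mathbf 1\{d(i,l)\le r\}$ for some $i$ and some $r\le D+1$. If $x_0^l$ is the only informative signal, then (5) and (3) make $\mathbf p_{r+1}^i$ and $\mathbf q_{r+1}^i$ proportional to different powers of the positive, nonconstant vector $\lambda_0^l$. Hence they differ. ∎

### A.2 The additional results

**Proof of Corollary 1:** Sources outside $A$ contribute constant factors to (3) and (5). If all agents in $A$ are roots, the argument for part (1) of the Theorem applies. If some $l\in A$ is not a root, the argument for part (2) applies to $l$. ∎

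**Proof of Proposition 2:** Label the states so that every realized signal has positive likelihood in $s_1$. By induction, all estimates are well defined and positive at $s_1$. Replace each zero likelihood $\lambda_\tau^l(n)$ by $\lambda_\tau^l(1)$, and let $\tilde{\mathbf p}$ and $\tilde{\mathbf q}$ be given by (1)–(3) with these positive numbers. Then $\tilde{\mathbf p}_t^i=\tilde{\mathbf q}_t^i$. In a social quilt, this follows from the proof of the Theorem, which applies to any positive vectors $\lambda_\tau^l$. With partitional signals, the modified likelihoods are constant in $n$, so both sides are uniform.

Fix $n$. Let $e(i)$ be the first period in which a signal excluding $s_n$ reaches $i$:

$$
e(i)=\min\{\tau+1+d(i,l):\lambda_\tau^l(n)=0\},
$$

with $e(i)=\infty$ if there is none. By (1), a zero in an own estimate persists and passes to every neighbor in one period. So $p_t^i(n)=0=q_t^i(n)$ for $t\ge e(i)$.

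For earlier periods, we claim that $\mathbf p_t^\sigma$ and $\tilde{\mathbf p}_t^\sigma$ give the same odds of $s_n$ to $s_1$ whenever $t<e(i)$ for some member $i$ of $\sigma$. This holds at $t=0$. Assume it at $t$, and let $t+1<e(i)$. Each estimate used to compute $\mathbf p_{t+1}^\sigma$ belongs either to a chain containing $i$ or to an agent $h\in g_i$, for whom $e(h)\ge e(i)-1>t$. The induction hypothesis covers all of them. The only likelihood that can enter is $\lambda_t^i$, which is unmodified at $s_n$ and $s_1$. This proves the claim.

For $t<e(i)$, the posteriors $\mathbf q_t^i$ and $\tilde{\mathbf q}_t^i$ also give the same odds, since no signal they use excludes $s_n$. Thus $\mathbf p_t^i$ and $\mathbf q_t^i$ give the same odds of every state to $s_1$ in every period, and so they are equal. By (3), they use all informative signals once $t\ge T+D$. ∎
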